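\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\ovlam}{\overline{\lambda}}
\newcommand{\unlam}{\underline{\lambda}}

\begin{document}

\title{Event-triggered Stabilization with Fast Markovian Switching: A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns coupled dynamical systems whose graph and pinned nodes follow a finite Markov chain, and whose coupling and pinning terms use event-triggered samples. Han, Lu and Chen stated that their triggering rule gives mean square stability if the average system is stable and the jump rates are large. An example shows that their rate condition is not sufficient. We replace it by a bound on the mean hitting times of the chain, and prove a corrected theorem by one integration by parts. The node dynamics is Lipschitz and the average system satisfies a diagonal Lyapunov inequality. Every solution that obeys the rule for all time then converges exponentially in mean square in each of three cases: the target is constant; each node reads its neighbors at its own event times; or the graphs are undirected, or have a strongly connected union, and the threshold is reduced by an explicit factor. The bound on inter-event times need not be small. A second example shows that, for a moving target and directed graphs, the triggering inequality alone does not imply convergence.
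\end{abstract}

\section{Introduction}
Pinning control steers a network to a trajectory of the uncoupled system by acting on a few of its nodes \cite{Chen07}. Event-triggered control lowers the updating load by holding each measurement until its error becomes comparable with the state \cite{Tabuada,Dimarogonas}. When the graph switches quickly, a network can synchronize although none of its frozen graphs allows this, because the time-average graph governs the dynamics \cite{Belykh,Stilwell}.

Pinning under fast Markovian switching, with continuous updating, was studied in \cite{Han14}. Event-triggered pinning under mode-dependent matrix inequalities was studied in \cite{Lu15}. Han, Lu and Chen \cite{HLC} combined the two settings. Their main result, \cite[Theorem~1]{HLC}, asserts mean square stability under a triggering rule built from the average matrices, provided the diagonal entries of the generator satisfy an explicit inequality. Its proof, given in outline, follows a Lyapunov function from one jump of the chain to the next. It needs estimates of past against present values, exponential moments of sojourn times and a small bound $T$ on the inter-event times.

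That theorem cannot be proved as printed, because it is false (Example~\ref{ex1}): a chain can jump quickly and still mix slowly. We prove a corrected version, Theorem~\ref{thm1}, in which speed is measured by mean hitting times. The threshold of \cite{HLC} is kept for a constant target, and for any target under the sampling scheme of \cite{Lu15}. For a moving target under the scheme of \cite{HLC}, we need a condition on the graphs and a threshold that may be smaller. Example~\ref{ex2} shows that the graph condition cannot simply be dropped from any proof that uses only the triggering inequality and the bound $T$. We do not know whether the smaller threshold is necessary. The Lyapunov matrix $P$ is diagonal, as in \cite{Han14,Lu15}; Remark~\ref{rem-P} discusses other matrices.

The proof rests on one observation: \emph{sampling and holding a path does not increase its total variation}, however the samples are timed. On a fixed time window, the effect of switching is therefore bounded path by path through one integration by parts. Individual jumps of the chain play no role, events are never counted, and $T$ is arbitrary. The other ingredients are known. Integrating the fluctuation is the classical device of averaging \cite[Ch.~10]{Khalil}. Lemma~\ref{lem1} is the usual Poisson equation estimate for occupation times; see \cite{YinZhang} for this theory. The absorption of a relative measurement error comes from \cite{Tabuada,Lu15}. Finite-window estimates are also iterated in \cite{Wang}, for slow--fast diffusions with a small constant delay.

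Sec.~\ref{sec-pre} sets up the model and proves two lemmas. Sec.~\ref{sec-main} derives the stability results. Sec.~\ref{sec-ex} gives the two counterexamples, and Sec.~\ref{sec-end} concludes.

{\em Notations}: $\|\cdot\|$ is the Euclidean norm, $A^s=(A+A^\top)/2$, and $A^+$ is the Moore--Penrose inverse. The extreme eigenvalues of a symmetric $A$ are $\unlam(A)$ and $\ovlam(A)$. Vectors in $\mathbb R^{mn}$ consist of $m$ blocks of length $n$, and $E_j$ is the projection that keeps the $j$-th block.

\section{Preliminaries}\label{sec-pre}
Let $\sigma_t$ be an irreducible Markov chain on $\{1,\dots,N\}$ with generator $Q=[q_{kl}]$ and invariant distribution $\pi$. Let $h_{lk}$ be the mean time to reach $k$ from $l$, with $h_{kk}=0$, and put
\[
\tau=\max_{l,k}h_{lk}.
\]
In mode $k$ the network has a graph Laplacian $L(k)$, with zero row sums and nonpositive off-diagonal entries. Its pinning matrix is $D(k)={\rm diag}(D_i(k))$, with $D_i(k)\in\{0,1\}$. A bar denotes the average over modes, as in $\bar L=\sum_k\pi_kL(k)$.

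Every node has an event at time $0$, and $r_j=r_j(t)$ is the supremum of the event times of node $j$ in $[0,t]$. The target solves $\dot s=f(s,t)$. The states $x_1,\dots,x_m\in\mathbb R^n$ solve $\dot x_i=f(x_i,t)-u_{\sigma_t,i}(t)$, where
\begin{align}\nonumber
u_{k,i}(t)={}&c\sum_{j}L_{ij}(k)\Gamma[x_j(r_j)-x_i(r_i)]\\
&+c\epsilon D_i(k)\Gamma[x_i(r_i)-s(r_i)],\label{input}
\end{align}
$c,\epsilon>0$ and $\Gamma\in\mathbb R^{n\times n}$. This is the system of \cite{HLC}, which we call the \emph{broadcast scheme}. In the \emph{polling scheme} of \cite{Lu15}, $x_j(r_j)$ is replaced by $x_j(r_i)$.

{\bf Assumption 1:} $f$ is continuous and is Lipschitz in $x$ with constant $L_f$. There are a positive definite $G$, $\alpha\in\mathbb R$ and $\beta>0$ such that, for all $\xi,\zeta,t$,
\begin{multline*}
(\xi-\zeta)^\top G[f(\xi,t)-f(\zeta,t)-\alpha\Gamma(\xi-\zeta)]\\
\le-\beta(\xi-\zeta)^\top G(\xi-\zeta).
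\end{multline*}

{\bf Assumption 2:} There is a positive definite diagonal $P$ with $\{P(\alpha I_m-c\bar L-c\epsilon\bar D)\otimes G\Gamma\}^s\le0$.

On $\mathbb R^{mn}$ we use $\langle y,z\rangle=y^\top(P\otimes G)z$, and write $|\cdot|$ for its norm and the induced matrix norm. Put $\unlam=\unlam(P\otimes G)$, $\ovlam=\ovlam(P\otimes G)$ and
\begin{gather*}
y_i=x_i-s,\qquad F_i=f(x_i,t)-f(s,t),\\
B_k=c(L(k)+\epsilon D(k))\otimes\Gamma .
\end{gather*}
The system, and the measurement error $e$ of \cite{HLC}, are then given by
\begin{equation}\label{sys}
\dot y=F-u_{\sigma_t},\qquad ce=\bar By-\bar u.
\end{equation}
We have $|F|\le\ell|y|$ with $\ell=L_f(\ovlam/\unlam)^{1/2}$. Summing Assumption~1 over the nodes with weights $P_{ii}$, and adding Assumption~2, gives
\begin{equation}\label{diss}
\langle y,F-\bar By\rangle\le-\beta|y|^2.
\end{equation}

Fix $0<\beta'<\beta$ and $T>0$. The rule of \cite{HLC} triggers node $i$ when one of the inequalities
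\begin{equation}\label{rule}
\|e_i(t)\|\le\frac{\beta'\unlam}{c\ovlam}\|y_i(t)\|,\qquad t-r_i(t)\le T
\end{equation}
is about to fail. An \emph{execution} is a solution on $[0,\infty)$ that satisfies (\ref{rule}) for all $i$, has a deterministic initial state, and has event times depending only on the past of the chain. Events earlier than the rule demands are allowed. Under broadcasting, an event of node $i$ need not reset $e_i$. The existence of an execution is therefore a hypothesis here, as it implicitly is in \cite{HLC}. From (\ref{rule}) we get
\begin{equation}\label{err}
c|e|\le\beta'(\unlam/\ovlam)^{1/2}|y|\le\beta'|y|.
\end{equation}

The chain enters only through its occupation times. On a window $[a,a+H]$ define
\[
J_k(t)=\int_a^t(\mathbf 1_{\{\sigma_\rho=k\}}-\pi_k)\,d\rho,\qquad
\eta_a=\sum_k\max_{[a,a+H]}|J_k|.
\]

\begin{lemma}\label{lem1}
$\E[\eta_a\mid\sigma_\rho,\ \rho\le a]\le5\sqrt{H\tau}$.
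\end{lemma}
\begin{proof}
By the Markov property, take $a=0$ and any initial state. Since $\eta_0\le2H$, we may assume $\tau\le H$.

Fix $k$ and let $\phi(l)=\pi_kh_{lk}\in[0,\pi_k\tau]$. Conditioning on the first jump gives $Q\phi(l)=-\pi_k$ for $l\ne k$. Then $\pi Q\phi=0$ gives $Q\phi(k)=1-\pi_k$. In particular $-\phi\,Q\phi=\pi_k\phi$. By Dynkin's formula, $\mathcal M_t=\phi(\sigma_t)-\phi(\sigma_0)-J_k(t)$ is a martingale, and
\begin{align*}
\E\mathcal M_H^2&=\E\int_0^H\big(Q(\phi^2)-2\phi\,Q\phi\big)(\sigma_t)\,dt\\
&\le\pi_k^2\tau^2+2\pi_k^2H\tau\le3\pi_k^2H\tau.
\end{align*}
Doob's inequality $\E\max_{t\le H}\mathcal M_t^2\le4\E\mathcal M_H^2$ now yields $\E\max|J_k|\le(1+2\sqrt3)\pi_k\sqrt{H\tau}$. Sum over $k$.
\end{proof}

Let $Y(t)$ be the maximum of $|y|$ on $[t-T,t]\cap[0,\infty)$, and put $r_0(t)=t$. A \emph{held signal of size $K$} is a function $\sum_{j=0}^mA_jy(r_j(t))$, where the $A_j$ are constant matrices with $\sum_j|A_j|\le K$.

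\begin{lemma}\label{lem2}
Let $\gamma,K>0$, and let $v_1,\dots,v_N$ be held signals of size $K$. Suppose that, for almost every $t$,
\begin{equation}\label{two}
|\dot y|\le KY,\qquad
\langle y,\dot y\rangle\le-\gamma|y|^2+\langle y,v_{\sigma_t}-\bar v\rangle .
\end{equation}
Put $H=T+\gamma^{-1}\ln2$ and $C=4K(3+KH)^2e^{2KH}$. If
\begin{equation}\label{speed}
\tau\le\tau_0:=1/(400C^2H),
\end{equation}
then $\E|y(t)|^2\le2e^{2KH}\,2^{-t/H}|y(0)|^2$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix $a\ge0$ and put $X=e^{KH}Y(a)$. Gronwall's inequality for the running maximum of $Y$ gives $Y\le X$ on $[a,a+H]$. So $y$ has variation at most $KHX$ on this window.

Write $[g]=\sup|g|+{\rm Var}\,g$ for a function on an interval. This norm is submultiplicative, also for inner products. On the window, $y(r_j(t))$ leaves its initial value by a jump of size at most $2X$. After that it takes values of $y|_{[a,a+H]}$ in their natural order. Hence
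\begin{equation}\label{var}
[y\circ r_j]\le(3+KH)X,\qquad j=0,\dots,m.
\end{equation}

Since $v_{\sigma_t}-\bar v=\sum_k\dot J_kv_k$, integrating (\ref{two}) gives, for $t$ in the window,
\[
|y(t)|^2\le e^{-2\gamma(t-a)}|y(a)|^2+2\sum_k\int_a^tg_k\,dJ_k,
\]
where $g_k(\rho)=e^{-2\gamma(t-\rho)}\langle y(\rho),v_k(\rho)\rangle$. On $[a,t]$ the exponential factor has norm at most $2$, so $[g_k]\le2K(3+KH)^2X^2$ by (\ref{var}). As $J_k$ is continuous and $J_k(a)=0$, integration by parts gives
\[
\int_a^tg_k\,dJ_k=g_k(t)J_k(t)-\int_a^tJ_k\,dg_k\le[g_k]\max|J_k|.
\]
For $t\ge a+H-T$ we have $e^{-2\gamma(t-a)}\le1/4$. Therefore, path by path,
\begin{equation}\label{key}
Y(a+H)^2\le\tfrac14Y(a)^2+C\eta_aY(a)^2.
\end{equation}

Now $Y(a)$ depends only on the chain up to time $a$. Lemma~\ref{lem1} and (\ref{speed}) thus give $\E Y(a+H)^2\le\frac12\E Y(a)^2$. Iterate, using $Y\le e^{KH}|y(0)|$ on $[0,H]$.
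\end{proof}

\begin{definition}
A solution \emph{converges exponentially in mean square} if $\E\|x_i(t)-s(t)\|^2=O(e^{-\delta t})$ for some $\delta>0$ and all $i$.
\end{definition}

\section{Stability of event triggered algorithms}\label{sec-main}
For a moving target under broadcasting we use the condition
\begin{equation}\label{ker}
\ker\bar L\subseteq\ker L(k)\quad\text{for all }k.
\end{equation}
It holds for undirected graphs, since every $L(k)$ is then positive semi-definite. It also holds if the union of the graphs is strongly connected, since $\ker\bar L$ then consists of the constant vectors. Define
\[
R_k=\big(I_m+(L(k)-\bar L)\bar L^+\big)\otimes I_n,\qquad\kappa=\sum_k\pi_k|R_k|.
\]

\begin{theorem}\label{thm1}
Let Assumptions 1 and 2 hold, and let $0<\beta'<\beta$ and $T>0$. Consider any of the following cases:
\begin{enumerate}
\item[(a)] the broadcast scheme, with $\Gamma s(t)$ constant;
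\item[(b)] the polling scheme, with any target;
\item[(c)] the broadcast scheme, with any target, provided (\ref{ker}) holds and $\kappa\beta'<\beta$.
\end{enumerate}
There is $\tau_0>0$ such that, if $\tau\le\tau_0$, every execution converges exponentially in mean square. The number $\tau_0$ is given by (\ref{speed}), with $\gamma$ and $K$ as below. It depends on the chain only through $\pi$, and does not depend on the target or the execution.
\end{theorem}
\begin{proof}
It suffices to check (\ref{two}).

In cases (a) and (b) the target cancels from the differences in (\ref{input}). We get, respectively,
\[
u_k=\sum_{j=1}^mB_kE_jy(r_j),\qquad u_k=\sum_{j=1}^mE_jB_ky(r_j).
\]
By (\ref{sys}), $\dot y=(F-\bar By)+ce-(u_{\sigma_t}-\bar u)$. So (\ref{diss}) and (\ref{err}) give (\ref{two}) with
\[
v_k=-u_k,\quad\gamma=\beta-\beta',\quad K=\ell+m\max_k|B_k|.
\]

In case (c), put $\xi=\sum_{j=1}^mE_jx(r_j)$ and $z=\sum_{j=1}^mE_jy(r_j)$. Then
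\[
u_k=c(L(k)\otimes\Gamma)\xi+c\epsilon(D(k)\otimes\Gamma)z.
\]
By (\ref{ker}), $R_k(\bar L\otimes\Gamma)=L(k)\otimes\Gamma$. Hence $\xi$ cancels from $u_k-R_k\bar u$, and
\[
u_k=R_k(\bar By-ce)+W_kz,
\]
where $W_k=c\epsilon\big(D(k)\otimes\Gamma-R_k(\bar D\otimes\Gamma)\big)$. By (\ref{err}), $\langle y,\dot y\rangle\le\langle y,F+v_{\sigma_t}\rangle$ for the held signals
\[
v_k=\beta'|R_k|\,y-R_k\bar By-W_kz.
\]
Since $\bar R=I$ and $\bar W=0$, we have $\bar v=\kappa\beta'y-\bar By$. So (\ref{diss}) gives (\ref{two}) with $\gamma=\beta-\kappa\beta'$ and
\[
K=\ell+\max_k\big\{|R_k|(\beta'+|\bar B|)+m|W_k|\big\}.\qedhere
\]
\end{proof}

\begin{remark}
Replacing $Q$ by $\nu Q$ keeps $\pi$ and divides $\tau$ by $\nu$. Thus any irreducible chain, run fast enough, satisfies (\ref{speed}). This is the qualitative assertion of \cite{HLC}, in cases (a)--(c). No frozen mode has to be stable. If only the pinned set switches, then (\ref{ker}) holds and $\kappa=1$, so case (c) allows every $\beta'<\beta$. The value of $\tau_0$ is very conservative.
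\end{remark}

\begin{remark}\label{rem-P}
The statement in \cite{HLC} does not say that $P$ is diagonal, but the summation leading to (\ref{diss}) uses this. For any positive definite $P$ that satisfies (\ref{diss}), the proof is unchanged apart from factors $|E_j|$ in $K$.

If $G\Gamma\ne0$ is symmetric positive semi-definite, for example if $\Gamma=I_n$, then cases (a) and (b) hold for every positive definite $P$ in Assumption~2. Indeed, $Z=c\bar L+c\epsilon\bar D-\alpha I_m$ then satisfies $\{PZ\}^s\ge0$. For $\delta>0$, the matrix $Z+\delta I_m$ has nonpositive off-diagonal entries and eigenvalues with positive real parts. Any such matrix admits a positive diagonal $P'$ with $\{P'(Z+\delta I_m)\}^s>0$ \cite[Ch.~6, Theorem~2.3]{BP}. So both assumptions hold with $P'$, $\alpha-\delta$ and $\beta-O(\delta)$, which exceeds $\beta'$ for small $\delta$. The bound $c|e|\le\beta'|y|$ persists in the new norm, because (\ref{rule}) holds node by node and $\unlam/\ovlam\le\unlam(G)/\ovlam(G)$.
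\end{remark}

The second rule of \cite{HLC} uses the error $\hat e$ of the current mode, defined by $c\hat e=B_{\sigma_t}y-u_{\sigma_t}$, and has no bound $T$. The same lemma covers it.

\begin{theorem}\label{thm2}
Let Assumptions 1 and 2 hold and let $0<\beta'<\beta$. In the definition of an execution, replace (\ref{rule}) by $\|\hat e_i\|\le\frac{\beta'\unlam}{c\ovlam}\|y_i\|$. If $\tau$ is small enough, every execution converges exponentially in mean square, for either scheme, any graphs and any target.
\end{theorem}
\begin{proof}
Here $\dot y=F-B_{\sigma_t}y+c\hat e$ and $c|\hat e|\le\beta'|y|$. So (\ref{two}) holds with $v_k=-B_ky$, $\gamma=\beta-\beta'$ and $K=\ell+\beta'+\max_k|B_k|$. No past value of $y$ occurs in these bounds, and Lemma~\ref{lem2} applies with $T=0$.
\end{proof}

Under the first rule, outside cases (a)--(c), fast mixing still makes the error small if the target has bounded speed.

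\begin{proposition}\label{prop}
Let Assumptions 1 and 2 hold, with $0<\beta'<\beta$ and $T>0$. Consider the broadcast scheme with any graphs, and suppose $S=\sup_t\|\Gamma\dot s(t)\|<\infty$. There are $\tau_1,C_1>0$, independent of $s$ and $\tau$, such that for $\tau\le\tau_1$ every execution satisfies
\[
\limsup_{t\to\infty}\E|y(t)|^2\le C_1S^2\sqrt\tau .
\]
\end{proposition}
\begin{proof}
Take $\gamma,K,H$ from case (a). The input $u_k$ now has an extra term $d_k$, with blocks $c\sum_jL_{ij}(k)\Gamma[s(r_j)-s(r_i)]$. We have $|r_j-r_i|\le T$, and each $r_j$ is nondecreasing and grows by at most $H+T$ on a window. So $[d_k]\le K_0S$ on every window, for a constant $K_0$.

Repeat the proof of (\ref{key}) with $v_k=-u_k$, with $K'=K+K_0$ in place of $K$, and with $X=e^{K'H}\max\{Y(a),S\}$. If $C'$ is the corresponding value of $C$, the result is
\[
Y(a+H)^2\le\tfrac14Y(a)^2+C'\eta_a\big(Y(a)^2+S^2\big).
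\]
For $\tau\le1/(400C'^2H)$, Lemma~\ref{lem1} gives
\[
\E Y(a+H)^2\le\tfrac12\E Y(a)^2+5C'S^2\sqrt{H\tau}
\]
for all $a\ge0$. Iteration proves the claim with $C_1=10C'\sqrt H$.
\end{proof}

\section{Examples}\label{sec-ex}
The first example refutes \cite[Theorem~1]{HLC} as printed. The second shows why Theorem~\ref{thm1} treats moving targets separately.

\begin{example}[Large jump rates do not suffice]\label{ex1}
Take $m=n=1$, $f(x,t)=x$, $s=0$, $L=0$, $c=\Gamma=G=P=1$ and $\epsilon=4$. The node is pinned in modes $3,4$ and free in modes $1,2$. For $\nu>1$ let
\[
Q=\begin{pmatrix}
-\nu&\nu-1&1/2&1/2\\
\nu-1&-\nu&1/2&1/2\\
1/2&1/2&-\nu&\nu-1\\
1/2&1/2&\nu-1&-\nu
\end{pmatrix}.
\]
Then $\pi$ is uniform, and Assumptions 1 and 2 hold with $\alpha=2$ and $\beta=1$. Take $\beta'=1/2$, $x(0)=1$ and $\sigma_0=1$.

The rule fires when $|x-x(r)|=|x|/4$, or after time $T$. Between events, $x/x(r)\in[4/5,4/3]$ and $|\dot x|\le6x(r)$. So the inter-event times are bounded below, and the rule, with no early events, defines a solution for all time.

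When every $q_{kk}$ equals $-\nu$, the remaining hypotheses of \cite[Theorem~1]{HLC} read $e^{-\rho_1T}>\rho_2T$ and
\begin{multline*}
[2\rho_2(\beta-\beta')+K_1]M_1+K_2e^{\rho_1/\nu}(1+\rho_2M_1/\nu)\\
<(\beta-\beta')\,\nu e^{\rho_1/\nu}.
\end{multline*}
Here $\rho_1,\rho_2,K_1,K_2$ depend on the chain only through $\pi$, and
\[
M_1=\max\Big\{\frac1{e^{-\rho_1T}-\rho_2T},\ \frac1{e^{-\rho_1/\nu}-\rho_2/\nu}\Big\}.
\]
Both hypotheses hold for a fixed small $T$ and all large $\nu$. Yet the chain stays in $\{1,2\}$ up to time $t$ with probability $e^{-t}$, and on that event $x(t)=e^t$. Hence
\[
\E x(t)^2\ge e^{t}\to\infty\quad\text{for every }\nu>1.
\]
Note that $\tau\ge1$ for all $\nu$. The argument of \cite{HLC} breaks at its Lemma~2, where an expectation conditioned on the state is computed from the unconditional law of the mode.
\end{example}

\begin{example}[A moving target]\label{ex2}
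Take $n=1$, $m=3$, $c=\epsilon=\Gamma=G=1$ and $P=I_3$, with the broadcast scheme. The chain has two modes and $q_{12}=q_{21}=\nu$, so $\tau=1/\nu$. Nodes 1 and 2 are always pinned and listen to no other node. Node 3 is never pinned and listens only to node $\sigma_t$. Thus (\ref{ker}) fails. Let $f(x,t)=\dot s(t)$. Since $\bar B^s\ge\frac12I_3$, Assumptions 1 and 2 hold with $\alpha=\beta=1/2$.

Given any $\nu$, $T$ and $\beta'\in(0,1/2)$, we construct a divergent execution. Put $\mu=\nu+2$ and
\[
s(t)=b(t)\sin(2\pi t/p),\qquad b(t)=e^{\mu t}-1,
\]
where $p\le T$ will be small. Start from $y(0)=(0,0,1)^\top$ and $\sigma_0=1$. Then $y_1,y_2,e_1,e_2$ vanish identically.

Until the first switch, let nodes 1, 2 and 3 fire at the times congruent to $p/4$, $3p/4$ and $0$ modulo $p$, respectively. Then $s(r_1)=b(r_1)$, $s(r_2)=-b(r_2)$ and $s(r_3)=0$, so
\begin{align*}
\dot y_3&=b(r_1)-y_3(r_3),\\
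e_3&=y_3-y_3(r_3)+\tfrac12\big(b(r_1)-b(r_2)\big).
\end{align*}
Let $w$ solve $\dot w=b-w$ with $w(0)=1$. It is positive and $e^{-\mu t}w\to1/(\mu+1)$, so $w\ge2c_0e^{\mu t}$ for some $c_0>0$. The difference $\Delta=y_3-w$ satisfies $\Delta(0)=0$ and $\dot\Delta=-\Delta(r_3)+O(pe^{\mu t})$, with constants independent of $p$ and $t$. As $\mu>1$, Gronwall's inequality gives $\Delta=O(pe^{\mu t})$, and so $e_3=O(pe^{\mu t})$. For small $p$ we therefore have $y_3\ge c_0e^{\mu t}$, and (\ref{rule}) holds.

From the first switch on, let all nodes fire together, at that instant and then with period $p$. Now $\dot y_3=-y_3(r_3)$ and $|e_3|\le\frac p{1-p}|y_3|$, so (\ref{rule}) again holds for small $p$. No switch occurs before time $t$ with probability $e^{-\nu t}$. Hence
\[
\E y_3(t)^2\ge c_0^2e^{(2\mu-\nu)t}\to\infty.
\]
This execution uses early events. It shows that (\ref{rule}), the only consequence of the rule used here or in \cite{HLC}, does not imply convergence at any mixing speed.
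\end{example}

\section{Conclusions}\label{sec-end}
The stabilization theorem of \cite{HLC} needs a condition on mixing in place of its condition on jump rates. With small mean hitting times, exponential mean square convergence in the three cases of Theorem~\ref{thm1} follows from the single pathwise estimate (\ref{key}). For a moving target under broadcasting, it remains open whether (\ref{ker}) alone gives convergence when $\beta/\kappa\le\beta'<\beta$, and whether forbidding early events removes the need for (\ref{ker}). In those situations we prove only the residual bound of Proposition~\ref{prop}, for targets of bounded speed.

\end{document}
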